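# HOW MUCH DO MODIFIED VERSIONS OF BIC OVERESTIMATE THE NUMBER OF REGRESSORS WITHOUT THE IDENTIFIABILITY CONDITION?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study mBIC and mBIC2 in a Gaussian regression with $n$ observations, $p\ge n$ regressors and $p_0$ nonzero coefficients of arbitrary size. We assume that $\ln\ln p=o(\ln n)$, that $p_0\le n^{1/2-\kappa}$ for some $\kappa>0$, and that the searched models have size at most $n^{1-\kappa}$. We find the asymptotically exact factor $\rho\asymp\ln p/\ln n$ by which the criteria overestimate $p_0$ on the worst design. We then impose the sparse Riesz condition with rank $r\gg p_0$ and a fixed eigenvalue ratio $K>1$. If $r$ exceeds $r^*=4(\sqrt K-1)^2\rho^2p_0$ by a fixed factor, the number of false regressors is at most $((K-1)/(K+1))^2$ times the number of missed ones, up to $o_p(p_0)$. This constant is optimal. When $\ln p/\ln n\to\infty$ and models of size $\rho p_0$ are searched, $r^*$ is a sharp threshold: above it the probability of overestimating $p_0$ tends to zero, and below it $p_0$ can be overestimated by a diverging factor.

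**2000 AMS Mathematics Subject Classification:** Primary: 62J05; Secondary: 62F12.

**Key words and phrases:** Sparse linear regression, mBIC, mBIC2, weak signals, sparse Riesz condition, phase transition.

## 1. INTRODUCTION

When there are more candidate regressors than observations, the Bayesian Information Criterion selects too many of them. The criteria mBIC [3], mBIC2 [8] and EBIC [5] were designed to correct this. Szulc [14], using the methods of Luo and Chen [13], proved that mBIC and mBIC2 find the true model with probability tending to one. His theorems need an identifiability condition, which forces every true effect to be strong. They also restrict the search to models at most a constant times larger than the true one.

Neither requirement can be checked in practice, and weak effects will be missed by any method. One would still like to know whether the defect that motivated the new criteria has been removed. Can mBIC or mBIC2 report more regressors than the true model contains, if nothing is assumed about the size of the effects?

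In this paper we answer this question for Gaussian errors, under the growth conditions (2.3) below. On arbitrary designs the criteria can overestimate, and we find the worst factor (Theorem 3.1). Under a sparse Riesz condition of high enough rank, the false regressors number at most a fixed fraction of the missed ones, up to a lower order term (Theorem 3.2). When the number of candidates grows faster than every power of the sample size, the rank that we require is sharp, including its constant (Theorem 3.3). The same threshold governs the prediction error, whose study was proposed in [14].

## 2. THE CRITERIA AND EARLIER RESULTS

Let

$$y=\mu+\epsilon,\qquad \mu=X\beta,\qquad \epsilon\sim\mathcal N(0,\sigma^2I_n),\tag{2.1}$$

where $X$ is a deterministic matrix with columns $x_1,\dots,x_p$. Dependence on $n$ is omitted from the notation. A model is a set $s\subset\{1,\dots,p\}$, and $v(s)$ is its size. Let $H(s)$ be the projection on the span of its columns, and put

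$$RSS(s)=\|y-H(s)y\|^2,\qquad \Delta(s)=\|\mu-H(s)\mu\|^2.$$

The support of $\beta$ is $s_0$, and $p_0=v(s_0)$.

The selected model $\hat s$ is any minimizer of $n\ln RSS(s)+\pi(v(s))$ over $v(s)\le k$, where

$$\pi(v)-\pi(v-1)=\ln(np^2)-2\iota\ln v+O(1)\tag{2.2}$$

uniformly in $1\le v\le k$. The case $\iota=0$ covers mBIC with any fixed tuning constant. The case $\iota=1$ covers mBIC2 and EBIC with parameter one. Throughout, for a fixed $\kappa\in(0,1/2)$,

$$p\ge n,\qquad \ln\ln p=o(\ln n),\qquad 1\le p_0\le n^{1/2-\kappa},\qquad p_0\le k\le n^{1-\kappa}.\tag{2.3}$$

The results are expressed through

$$\lambda=\ln(np^2)-2\iota\ln p_0,\qquad \ell=2\ln(p/p_0),\qquad \gamma=\lambda-\ell,\qquad \rho=\lambda/\gamma.$$

Here $\lambda$ is the penalty for one regressor, and $\ell$ is roughly what one regressor can gain by fitting noise. We have $2\ln p\le\lambda\le3\ln p$ and $\ln n\le\gamma\le2\ln n$. Explicitly,

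$$\rho=\frac{\ln(np^2)}{\ln(np_0^2)}\ \text{ for mBIC},\qquad \rho=1+\frac{2\ln(p/p_0)}{\ln n}\ \text{ for mBIC2}.$$

The consistency theorems in [13], [14] and [15] take $k$ to be a fixed multiple of $p_0$ and assume

$$\min\{\Delta(s):s_0\not\subset s,\ v(s)\le k\}\big/(p_0\ln p)\to\infty.\tag{2.4}$$

Later work on exact recovery by subset selection, such as [9] and [10], also needs a lower bound on the signal. For mBIC and mBIC2 with weak signals, there is a theory for orthogonal designs [8], and there are simulations for correlated ones [2].

The closest results without a signal condition bound the selected size by a multiple of $p_0$. Under the sparse Riesz condition, Zhang and Huang [16] obtained the multiple $2+4K$ for the Lasso, where $K$ is the ratio of the eigenvalue bounds. For $\ell_0$-penalized least squares on any design, Zhang and Zhang [17] obtained $(1+a)/(1-a)$, where $a<1$ bounds the fraction of the penalty that can be gained from pure noise. With $a=\ell/\lambda$ this equals $2\rho-1$. Design-free risk bounds for penalties of this type are given in [7] and [1].

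We show that the exact design-free multiple is $\rho$. Under a sparse Riesz condition of high enough rank it falls to one, for every fixed $K$, even when the penalty is asymptotically minimal, that is, when $\lambda/\ell\to1$.

## 3. THE NUMBER OF REGRESSORS SELECTED BY MBIC AND MBIC2

Let $F=\hat s\setminus s_0$ and $M=s_0\setminus\hat s$ be the sets of false and missed regressors, and let $f$ and $m$ be their sizes. Thus $\hat v=v(\hat s)=p_0+f-m$. Write $\hat\mu=H(\hat s)y=X\hat\beta$, with $\hat\beta$ supported on $\hat s$.

In the proofs we take $\sigma=1$, which is no restriction, and $n$ large. The letters $c$ and $C$ denote positive constants. Put

$$\omega=\ln\lambda=o(\ln n),\qquad \lambda_\pm=\lambda\pm3\omega,\qquad \ell_j=2\ln(p/j)+2\omega.$$

Then $\lambda=n^{o(1)}$ and $\omega\rho=o(\lambda)$. For every $j\ge1$,

$$\lambda_--\ell_j=\gamma-2\ln(p_0/j)-5\omega\ge\kappa\ln n.\tag{3.1}$$

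Finally, for $G$ disjoint from $s_0$, let

$$\xi=\epsilon-H(s_0)\epsilon,\qquad N(G)=\|H(s_0\cup G)\xi\|^2,\qquad h=\hat\mu-H(s_0)y.$$

The variable $N(G)$ is chi-square with at most $|G|$ degrees of freedom, and $\xi$ is independent of $H(s_0)y$. Moreover,

$$RSS(s_0)=\|\xi\|^2,\quad RSS(\hat s)=\|\xi-h\|^2,\quad |\langle\xi,h\rangle|\le\|h\|\sqrt{N(F)},\quad \|H(s_0)\epsilon\|^2=o_p(\lambda p_0).$$

The first lemma replaces the criterion by a linear one.

**LEMMA 3.1.** *With probability tending to one, the following statements hold.*

(a) *$N(G)\le|G|\,\ell_{|G|}$ whenever $1\le|G|\le k$.*

(b) *If $v(s)\le\min(k,2\lambda p_0)$, then*
$$RSS(\hat s)+\lambda\hat v\le RSS(s)+\lambda v(s)+3\omega\big(|\hat v-p_0|+|v(s)-p_0|\big).$$

(c) *Removing $j$ regressors from $\hat s$ raises $RSS$ by at least $\lambda_-j$. If $\hat v<k$, adding one regressor lowers $RSS$ by at most $2\lambda$.*

**Proof.** Chernoff's bound gives $P(\chi_j^2>x)\le\lambda^{j/2}e^{-x(1-1/\lambda)/2}$. Since $\binom pj\le(ep/j)^j$, statement (a) fails with probability at most $\sum_{j\ge1}(e^2\lambda^{-1/2})^j\to0$. We may also assume that $|\|\xi\|^2-n|\le n^{2/3}$.

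The increments (2.2) lie in $(0,2\lambda)$, so

$$\|\xi\|^2-\lambda k\le RSS(\hat s)\le\|\xi\|^2e^{2\lambda p_0/n}.$$

Hence $RSS(\hat s)/n=1+o(1/\lambda)$. The optimality of $\hat s$ and the inequality $e^x\ge1+x$ now give

$$RSS(s)-RSS(\hat s)\ge\pi(\hat v)-\pi(v(s))-o(1)|\hat v-v(s)|,\qquad v(s)\le k.\tag{3.2}$$

Suppose that $f\ge p_0$. Then $p_0\le\hat v\le2f$, and (3.2) with $s=s_0$ yields

$$f\ell_f\ge N(F)\ge(f-m)\big(\ell_f+\tfrac12\ln n\big).$$

This implies $f\le\lambda p_0$. So $\hat v\le2\lambda p_0$ in all cases.

The $i$-th increment of $\pi$ is $\lambda-2\iota\ln(i/p_0)+O(1)$. It is at most $\frac32\lambda+O(1)$, and for $i\le2\lambda p_0$ it is at least $\lambda-2\omega-O(1)$. With (3.2) this proves (c). For $v<p_0$, the average of $\ln(p_0/i)$ over $v<i\le p_0$ is at most one. Therefore

$$|\pi(v)-\pi(p_0)-\lambda(v-p_0)|\le(2\omega+O(1))|v-p_0|,\qquad v\le\min(k,2\lambda p_0),$$

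and (b) follows from (3.2). ■

From now on we work on the event of Lemma 3.1. Taking $s=s_0$ in (b), we get

$$\|h\|^2-2\langle\xi,h\rangle\le\lambda_+m-\lambda_-f.\tag{3.3}$$

Completing the square and using $N(F)\le\lambda_-f$, we obtain

$$\lambda_-f\le\lambda_+m+N(F),\qquad \|h\|\le\sqrt{N(F)}+\sqrt{\lambda_+m}.\tag{3.4}$$

By (a) and (3.1), it follows that

$$f\le C\rho m\le\lambda m,\qquad \|h\|^2\le\lambda^2m.\tag{3.5}$$

In particular, $m=0$ implies $\hat s=s_0$.

The second lemma supplies the false regressors for our examples.

**LEMMA 3.2.** *Let $1\le q\le\lambda p_0$, and divide the indices outside $s_0$ into $q$ groups whose sizes differ by at most one. In any subspace $E\subset\mathbb R^n$ of dimension $d\ge n/2$ there are deterministic vectors $e_j$, $j\notin s_0$, with the following properties.*

(a) *$\|\sum a_je_j\|^2=(1+o(1))\|a\|^2$, uniformly over vectors $a$ with at most $\lambda^3p_0$ nonzero entries.*

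(b) *With probability tending to one, some set $J$ containing one index from each group satisfies*
$$\Big\|\epsilon-\sqrt\ell\sum_{j\in J}e_j\Big\|^2\le\|\epsilon\|^2-q(\ell-17\omega).$$

**Proof.** Draw the $e_j$ independently from $\mathcal N(0,I_E/d)$. The extreme singular values of a given $i$ of these columns differ from one by more than $\sqrt{i/d}+x$ with probability at most $2e^{-dx^2/2}$ (see [6]). Since $\lambda^3p_0\ln p=o(n)$, a union bound gives (a) with probability tending to one.

Let $\epsilon_E$ be the projection of $\epsilon$ on $E$. Given $\epsilon$, the variables $z_j=\sqrt d\,\langle e_j,\epsilon_E\rangle/\|\epsilon_E\|$ are independent and standard normal. Let $J$ consist of the maximizers of $z_j$ in the groups.

Each group has at least $e^{\ell/2}/(3\lambda)$ members, and $P(z_j>\sqrt{\ell-8\omega})\ge c\lambda^{7/2}e^{-\ell/2}$. So, with probability tending to one, $\sqrt{\ell-8\omega}\le z_j\le2\sqrt\lambda$ for all $j\in J$. The components of the $e_j$ orthogonal to $\epsilon_E$ are independent of the $z_j$. Hence

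$$\Big\|\sum_{j\in J}e_j\Big\|^2=\frac1d\Big(\sum_{j\in J}z_j\Big)^2+\frac qd\chi^2_{d-1}=q\big(1+O_p(n^{-1/3})\big).$$

Also $\|\epsilon_E\|/\sqrt d=1+O_p(n^{-1/2})$. The decrease of the squared norm in (b) is therefore at least

$$q\big(2\sqrt{\ell(\ell-8\omega)}-\ell-o_p(1)\big)\ge q\big(\ell-16\omega-o_p(1)\big).$$

By Fubini's theorem, we can fix a realization of the $e_j$ with both properties. ■

Our first theorem identifies $\rho$ as the worst overestimation factor. Its upper bound comes from the usual comparison with the true model, and the main point is that this bound is attained.

**THEOREM 3.1.** *Assume (2.1)–(2.3) and fix $\eta\in(0,1)$.*

(i) *For all designs and coefficients, with probability tending to one,*
$$f\le(1+\eta)\rho m+\eta p_0\qquad\text{and}\qquad v(\hat s)\le(1+\eta)\rho p_0.$$

(ii) *For any integers $1\le q\le\min\{k,(1-\eta)\rho p_0\}$, there are designs and coefficients for which $P(f\ge q)\to1$.*

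**Proof.** If $f\ge p_0/\lambda$, then $\lambda_--\ell_f\ge(1-o(1))\gamma$ by (3.1). So (3.4) gives, in all cases,

$$f\le(1+o(1))\rho m+p_0/\lambda\le2\rho p_0.\tag{3.6}$$

Since $\hat v=p_0+f-m$, $m\le p_0$ and $\rho\ge1$, part (i) follows.

For (ii), take a subspace $W$ of dimension $p_0+q-1$. Choose in it vectors $x_i$, $i\in s_0$, and $w_1,\dots,w_q$ whose only linear relation, up to a multiple, is

$$\sum_{i\in s_0}x_i=\sqrt\ell\sum_{g=1}^qw_g.$$

Let $\mu$ be this common value. If one $x_i$ and one $w_g$ are deleted, the span of the remaining vectors does not contain $\mu$. After multiplying all the vectors by a large number, we may assume that each such span is at distance at least $n$ from $\mu$, and that $\|\sum a_gw_g\|\ge\|a\|$ for all $a$. Apply Lemma 3.2 with $E=W^\perp$, and put $x_j=w_g+e_j$ for $j$ in the $g$-th group.

A model which omits both a true regressor and a whole group has $RSS\ge(n-\|\epsilon\|)^2$. By (3.3), with probability tending to one no such model is selected. Therefore either $f\ge q$, or $m=0$ and $\hat s=s_0$.

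By Lemma 3.2(b),

$$RSS(J)+\lambda q\le\|\xi\|^2+\gamma q+o_p(\lambda p_0)\le RSS(s_0)+(1-\eta+o_p(1))\lambda p_0.$$

By Lemma 3.1(b), this excludes $\hat s=s_0$ with probability tending to one. ■

For example, if $p=n^2$ and $p_0$ is fixed, then $\rho\to5$ for both criteria.

**REMARK 3.1.** The restriction $k=O(p_0)$ in [14] cannot be dropped. Suppose that $k/p_0\to\infty$ and $k\le\rho p_0/2$, which is possible when $\ln p/\ln n\to\infty$. Take $q=k$ in the construction above. A searched model not containing $s_0$ either has $\Delta\ge n^2$ or consists of one regressor from each group. In the second case

$$\Delta\ge\min_a\big(\|\sqrt\ell\,\mathbf 1-a\|^2+\|a\|^2/2\big)=k\ell/3.$$

Thus (2.4) holds, but $P(\hat s=s_0)\to0$.

The design just constructed is highly collinear. We now exclude this by the condition introduced in [16] and used in [14].

**SPARSE RIESZ CONDITION SRC$(r,K)$:** *There is $c_{\min}>0$ such that, for every $s$ with $v(s)\le r$, all eigenvalues of the Gram matrix of $(x_j)_{j\in s}$ lie in $[nc_{\min},Knc_{\min}]$.*

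Here $K>1$ is fixed, and $r\le p$ is called the rank. Put

$$b=\sqrt K-1,\qquad \delta=\frac{K-1}{K+1},\qquad r^*=4b^2\rho^2p_0.$$

The next theorem is the main result. It assumes nothing about the nonzero coefficients, and the search limit $k$ may exceed $r$.

**THEOREM 3.2.** *Assume (2.1)–(2.3) and SRC$(r,K)$, where $r/p_0\to\infty$ and $r\ge(1+\eta)r^*$ for a fixed $\eta>0$. Then:*

(i) *$f\le\delta^2m+o_p(p_0)$.*

(ii) *If $\ln p_0=o(\ln p)$, then $f\le(\delta^2+o_p(1))m$. In particular,*
$$P\big(\hat s=s_0\ \text{ or }\ v(\hat s)<p_0\big)\to1.$$

(iii) *The fitted values satisfy*
$$\|\hat\mu-\mu\|^2+\sigma^2\lambda v(\hat s)\le\min_s\{\Delta(s)+\sigma^2\lambda v(s)\}+o_p(\sigma^2\lambda p_0).$$
*In particular, $\|\hat\mu-\mu\|^2\le(1+o_p(1))\sigma^2\lambda p_0$.*

If $p$ is bounded by a power of $n$, then $\rho$ is bounded and the only requirement on the rank is $r/p_0\to\infty$.

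The idea of the proof is that almost all of $F$ has a short description, so that $F$ cannot fit much noise. The description is built from successive lists of candidates, in the spirit of the counting method of Kleitman and Winston [12]. Bounding the coordinates outside a list by their average over the list is a device familiar from [4].

**Proof.** Rescale $X$ so that the eigenvalues lie in $[1,K]$. If $m=0$, then $f=0$ and $h=0$, so in Steps 1–3 we assume $m\ge1$.

*Step 1. Geometry.* Let $A=s_0\setminus M$ and $\bar x_j=x_j-H(A)x_j$. For $I$ disjoint from $A$ with $|A\cup I|\le r$, the Gram matrix of $(\bar x_j)_{j\in I}$ is a Schur complement. Its spectrum therefore lies in $[1,K]$.

Let $I$ and $L$ be disjoint from each other and from $A$, with $|A\cup I\cup L|\le r$. If $g$ and $g'$ are combinations of the $\bar x_j$ over $I$ and over $L$, respectively, then

$$|\langle g,g'\rangle|\le\delta\|g\|\|g'\|,\qquad \sum_{j\in L}\langle\bar x_j,g\rangle^2\le b^2\|g\|^2.\tag{3.7}$$

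The first bound is Wielandt's inequality [11]. For the second, let $\Sigma$ be the Gram matrix on $I\cup L$. Scale $g$ so that its coefficient vector $a$ has norm one, and put $\alpha=a^T\Sigma a=\|g\|^2$. Every eigenvalue $x$ of $\Sigma$ satisfies $x^2\le(K+1)x-K$, so $\|\Sigma a\|^2\le(K+1)\alpha-K$. Since $\|(\Sigma a)_I\|\ge\alpha$, we get

$$\|(\Sigma a)_L\|^2\le(K+1)\alpha-K-\alpha^2=b^2\alpha-(\alpha-\sqrt K)^2\le b^2\alpha.$$

Put $w=H(s_0)y-H(A)y$, which is a combination of the $\bar x_j$ with $j\in M$. The vectors $\hat\mu$ and $H(s_0)y$ have the same projection on the columns in $A$. Hence

$$h=\sum_{j\in F}\hat\beta_j\bar x_j-w.$$

The assumptions on $r$ imply $r/(\rho p_0)\to\infty$. So (3.6) gives $|s_0\cup F|\le r$, and (3.5) gives $\|\hat\beta_F\|^2\le\|h\|^2\le\lambda^2m$.

*Step 2. Encoding a part of $F$.* Let

$$R=\big\lfloor\min(r-3\rho p_0,\ \lambda^3m)\big\rfloor,\qquad T=\lceil\lambda^7\rceil.$$

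Let $\beta_j^\circ$ be $\hat\beta_j$ rounded towards zero to a multiple of $\lambda^{-3}$. Start with $F_0=\emptyset$. Given $F_i$, put

$$g_i=\sum_{j\in F_i}\beta_j^\circ\bar x_j-w.$$

Let $L_i$ be the list of the $R$ indices outside $s_0\cup F_i$ with the largest $|\langle\bar x_j,g_i\rangle|$, with ties broken by index. Set $F_{i+1}=F_i\cup(F\cap L_i)$.

The sets $F\cap L_i$ are disjoint. So for some $i<T$ we have $\|\hat\beta_{F\cap L_i}\|^2\le m\lambda^{-5}$. Fix the first such $i$ and define

$$S=F_{i+1},\qquad G=F\setminus S,\qquad h_1=\sum_{j\in S}\hat\beta_j\bar x_j-w,\qquad h_2=\sum_{j\in G}\hat\beta_j\bar x_j.$$

Then $h=h_1+h_2$. Since $f\le\lambda m$,

$$\|h_1-g_i\|\le2\sqrt{Km}\,\lambda^{-5/2}.\tag{3.8}$$

Given $X$ and $H(s_0)y$, the set $S$ can be reconstructed, list by list, from three data:

- the set $M$;
- the positions of the elements of $S$ in the lists, which form a subset of $\{0,\dots,T-1\}\times\{1,\dots,R\}$;
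- the integers $\lambda^3\beta_j^\circ$ attached to these positions.

The absolute values of these integers sum to at most $\lambda^3\sqrt f\,\|\hat\beta_F\|\le\lambda^5m$. For given $m$ and $j=|S|\le\lambda m$, the number of possible codes is thus at most

$$\binom{p_0}m\binom{TR}j2^j\binom{\lfloor\lambda^5m\rfloor+j}j\le\exp\Big\{m\ln\frac{ep_0}m+C\omega(m+j)\Big\}.$$

Here we used $\binom uj\le(eu/j)^j$ and $j\ln(m/j)\le m$.

The family of all sets that such codes produce depends only on $X$ and $H(s_0)y$, so it is independent of $\xi$. Apply the bound $P(\chi_j^2>x)\le2^{j/2}e^{-x/4}$ to each member, and sum over $m$ and $j$. With probability tending to one,

$$N(S)\le4m\ln\frac{ep_0}m+C\omega(m+f)=4m\ln\frac{ep_0}m+o(\lambda m),\tag{3.9}$$

where the last step uses $f\le C\rho m$. We work on this event.

*Step 3. The remainder satisfies $|G|\le m/\lambda$.* Suppose that $|G|>m/\lambda$, and put

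$$\ell'=2\ln(p/m)+4\omega,\qquad U=\big(\sqrt{\lambda_-}-\sqrt{\ell'}\big)\sqrt R\big/b.$$

By Lemma 3.1(a), $N(G)\le\ell'|G|$ and $N(F)\le\ell'f$. As in (3.1), $\lambda_--\ell'\ge\kappa\ln n$. We claim that

$$U^2\ge(1+\eta/2)\lambda_+m,\qquad N(S)=o(U^2).\tag{3.10}$$

To see this, note that $U^2\ge(\lambda_--\ell')^2R/(4b^2\lambda)$ and consider two cases.

- If $\lambda^3m\le r-3\rho p_0$, then $U^2\ge\lambda^2m$, while $N(S)=O(\lambda m)$.
- Otherwise $m\ge p_0/\lambda^3$. Then $N(S)=o(\lambda m)$, $\lambda_--\ell'\sim\gamma$ and $R\sim r$. Therefore $U^2\ge(1-o(1))\lambda p_0\,r/r^*$.

In both cases (3.10) holds.

Write $t_1=\|h_1\|$ and $t_2=\|h_2\|$. No element of $G$ belongs to $L_i$. So (3.7), applied to $M\cup F_i$ and $L_i$, gives $|\langle\bar x_j,g_i\rangle|\le b\|g_i\|/\sqrt R$ for all $j\in G$. Since $\|\hat\beta_G\|\le t_2$, we obtain

$$|\langle g_i,h_2\rangle|\le b\sqrt{|G|/R}\,\|g_i\|\,t_2.$$

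Because $|G|/R\ge\lambda^{-4}$, this and (3.8) imply

$$|\langle h_1,h_2\rangle|\le b\sqrt{|G|/R}\,(t_1+\sqrt m)\,t_2.\tag{3.11}$$

The residual $\xi-h$ is orthogonal to $h_2$, and $\hat\mu-h_2$ lies in the span of the model $\hat s\setminus G$. So removing $G$ raises $RSS$ by at most $t_2^2$, and Lemma 3.1(c) gives $t_2^2\ge\lambda_-|G|$. The same orthogonality, with $\langle\xi,h_2\rangle\le t_2\sqrt{N(G)}$, gives

$$-\frac{\langle h_1,h_2\rangle}{t_2}=t_2-\frac{\langle\xi,h_2\rangle}{t_2}\ge\big(\sqrt{\lambda_-}-\sqrt{\ell'}\big)\sqrt{|G|}>0.\tag{3.12}$$

Define $\theta\in(0,\pi/2)$ by $\langle h_1,h_2\rangle=-t_1t_2\cos\theta$. From (3.11) and (3.12) we have $t_1+\sqrt m\ge U$. As $m=o(U^2)$, it follows that

$$t_1\ge(1-o(1))U,\qquad \cos^2\theta\le(1+o(1))\,b^2f/R.\tag{3.13}$$

Put $\nu=\langle\xi,h_1\rangle/t_1$, so that $\nu^2\le N(S)=o(U^2)$. Put also $a=\sqrt{\lambda_-f}$ and $a'=\sqrt{\ell'f}$. By the equality in (3.12), the left side of (3.3) equals $t_1^2-2t_1\nu-t_2^2$. Hence

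$$D:=(t_1-\nu)^2-t_2^2+a^2\le\lambda_+m+o(U^2).\tag{3.14}$$

We show that $D\ge(1-o(1))U^2$, which contradicts (3.10) and (3.14). If $t_2\le a$, this is immediate from (3.13).

Let $t_2>a$. Write $h_2/t_2=-\cos\theta\,h_1/t_1+\sin\theta\,z$, where $z$ is a unit vector in the span of $s_0\cup F$. Then $\langle\xi,z\rangle\le a'$, and the equality in (3.12) becomes

$$(t_1-\nu)\cos\theta=t_2-\langle\xi,z\rangle\sin\theta\ge t_2-a'\sin\theta>0.$$

Consequently,

$$D\cos^2\theta\ge(t_2\sin\theta-a')^2+(a^2-a'^2)\cos^2\theta.$$

If $a\sin\theta\ge a'$, the right side is at least its value at $t_2=a$, which is $(a-a'\sin\theta)^2$. If $a\sin\theta<a'$, its second term is at least $(a^2-a'^2)^2/a^2$. In either case it is at least $(a-a')^2$. By (3.13),

$$D\ge(a-a')^2/\cos^2\theta\ge(1-o(1))U^2.$$

This contradiction proves that $|G|\le m/\lambda$.

*Step 4. Conclusion.* For $B\subset F$, the Gram matrix of the vectors $x_j-H(s_0)x_j$, $j\in B$, has spectrum in $[1,K]$. Therefore

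$$N(B)\le\sum_{j\in B}\langle x_j,\xi\rangle^2\le KN(B).$$

Since $N(G)\le\lambda|G|\le m$, we obtain from (3.9)

$$N(F)\le K\big(N(S)+N(G)\big)\le4Km\ln(ep_0/m)+o(\lambda m).$$

Thus $N(F)=o(\lambda\bar m)$, where we may always take $\bar m=p_0$, and may take $\bar m=m$ if $\ln p_0=o(\ln p)$. By (3.3) and (3.4),

$$f\le2\bar m,\qquad \langle\xi,h\rangle=o(\lambda\bar m),\qquad \|h\|^2\le\lambda(m-f)+o(\lambda\bar m).\tag{3.15}$$

Suppose that $f\ge1$, and let $u=\sum_{j\in F}\hat\beta_j\bar x_j$. As for $h_2$, we have $\|u\|^2\ge\lambda_-f$ and $\langle h,u\rangle=\langle\xi,u\rangle$. So the component of $w=u-h$ along $u$ is at least $\|u\|-\sqrt{N(F)}$. Its component orthogonal to $u$ has length at most $\|h\|$. The first inequality in (3.7) now yields

$$\sqrt{\lambda_-f}\le\sqrt{N(F)}+\frac{\delta}{\sqrt{1-\delta^2}}\,\|h\|.$$

Squaring and using (3.15), we get $(1-\delta^2)f\le\delta^2(m-f)+o(\bar m)$. That is, $f\le\delta^2m+o(\bar m)$, which proves (i) and (ii).

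For (iii), use $\hat\mu-\mu=h+H(s_0)\epsilon$ and (3.15) to get

$$\|\hat\mu-\mu\|^2=RSS(\hat s)-\|\xi\|^2+o_p(\lambda p_0).$$

A deterministic minimizer $s^*$ of $\Delta(s)+\lambda v(s)$ satisfies $v(s^*)\le p_0$ and $\Delta(s^*)\le\lambda p_0$. Hence

$$RSS(s^*)\le\|y-H(s^*)\mu\|^2=\Delta(s^*)+\|\xi\|^2+o_p(\lambda p_0).$$

Lemma 3.1(b) with $s=s^*$ completes the proof. ■

When $\ln p/\ln n\to\infty$, we have $\rho\to\infty$, and the assumption in (ii) holds automatically. The third theorem shows that in this case all three conclusions fail just below $r^*$.

**THEOREM 3.3.** *Assume (2.1)–(2.3), $\ln p/\ln n\to\infty$ and $k\ge\rho p_0$. For every $K>1$ and $\eta\in(0,1)$ there are $c>0$, designs satisfying SRC$((1-\eta)r^*,K)$, and coefficients such that, with probability tending to one,*

$$f\ge c\rho p_0\qquad\text{and}\qquad\|\hat\mu-\mu\|^2\ge c\rho\,\sigma^2\lambda p_0.$$

**Proof.** Let $r=(1-\eta)r^*$. Choose $b_1$ with $b\sqrt{1-\eta}<b_1<b$, and put

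$$\alpha=1+b_1,\qquad \tau=\frac{b_1}{b\sqrt{1-\eta}}>1.$$

Take orthonormal vectors $u_i$, $i\in s_0$, and $u'$, and let $u=p_0^{-1/2}\sum u_i$. Apply Lemma 3.2 in their orthogonal complement with $q=\lfloor\phi\rho p_0\rfloor$, where $\phi\in(0,1)$ will be chosen later. Define

$$x_i=\sqrt\alpha\,u_i\quad(i\in s_0),\qquad x_j=e_j+\frac{b_1u+\sqrt{b_1}\,u'}{\sqrt r}\quad(j\notin s_0),\qquad \mu=\sqrt{\lambda p_0}\,u.$$

We first check the sparse Riesz condition. Let a coefficient vector have at most $r$ nonzero entries, with part $a$ on $s_0$ and part $a'$ outside $s_0$. Put $t=p_0^{-1/2}\sum a_i$ and $t'=r^{-1/2}\sum a'_j$, so that $|t|\le\|a\|$ and $|t'|\le\|a'\|$. The squared norm of the corresponding combination of columns is

$$\alpha(\|a\|^2-t^2)+(\|a'\|^2-t'^2)+\big[(\sqrt\alpha\,t+b_1t')^2+\alpha t'^2\big]+o(\|a'\|^2).$$

The quadratic form in brackets has determinant $\alpha^2$ and trace $1+\alpha^2$. Its eigenvalues are $1$ and $\alpha^2<K$, so SRC$(r,K)$ holds.

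Give the coefficient $\sqrt\ell$ to each regressor of the set $J$ from Lemma 3.2(b). Since $\ell/\lambda\to1$, we then have $b_1t'=(\tau\phi/2+o(1))\sqrt{\lambda p_0}$. Also $\gamma q\sim\phi\lambda p_0$. Therefore

$$RSS(J)+\lambda q-\|\xi\|^2\le\lambda p_0\Big[\Big(1-\frac{\tau\phi}2\Big)^2+\frac{\tau^2\phi^2}{4b_1}+\phi+o_p(1)\Big].$$

The deterministic part of the bracket is $1-(\tau-1)\phi+O(\phi^2)$. Fix $\phi$ so small that it equals $1-2\zeta$ with $\zeta>0$. By Lemma 3.1(b) and (3.6), with probability tending to one,

$$RSS(\hat s)+\lambda\hat v-\|\xi\|^2\le(1-\zeta)\lambda p_0.\tag{3.16}$$

Now let $\hat t=r^{-1/2}\sum_{j\in F}\hat\beta_j$. The projection of the residual $y-\hat\mu$ on the span of the $u_i$, $i\in M$, has length at least

$$\sqrt{\lambda m}-b_1|\hat t|-\|H(s_0)\epsilon\|.$$

The part of the residual orthogonal to all the $u_i$ has squared length at least $\|\xi\|^2-N(F)\ge\|\xi\|^2-\lambda f$. Hence the left side of (3.16) is at least

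$$\lambda p_0-2b_1|\hat t|\sqrt{\lambda p_0}-o_p(\lambda p_0).$$

It follows that $\hat t^{\,2}\ge c\lambda p_0$. By the Cauchy–Schwarz inequality,

$$f\,\|\hat\beta_F\|^2\ge r\hat t^{\,2}\ge c\lambda\rho^2p_0^2.\tag{3.17}$$

Both $h$ and $\hat\mu-\mu$ have the projection $\sum_{j\in F}\hat\beta_je_j$ on $E$, and its squared norm is at least $\|\hat\beta_F\|^2/2$. So (3.4) gives $\|\hat\beta_F\|^2\le C\lambda(f+p_0)$. As $\rho\to\infty$, (3.17) then forces $f\ge c\rho p_0$. Finally, (3.17) and $f\le2\rho p_0$ give $\|\hat\beta_F\|^2\ge c\rho\lambda p_0$, which proves the second assertion. ■

It remains to show that the constant $\delta^2$ in Theorem 3.2 is optimal, and that the extra assumption in its part (ii) is needed. The rank $\lambda^3p_0$ used below satisfies the hypotheses of that theorem.

**PROPOSITION 3.1.** *Assume (2.1)–(2.3).*

(i) *Let $p_0\to\infty$. For every $K>1$ and $\eta>0$ there are designs satisfying SRC$(\lambda^3p_0,K)$ and coefficients such that $m\ge(1-\eta)p_0$ and $f\ge(\delta^2-\eta)p_0$ with probability tending to one.*

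(ii) *Let $\liminf\ln p_0/\ln p>0$ and $k>p_0$. For some $K$ there are designs satisfying SRC$(\lambda^3p_0,K)$ and coefficients such that $P(v(\hat s)>p_0)\to1$.*

**Proof.** In each part we specify $O(p_0)$ columns. The others are taken from Lemma 3.2(a), in the orthogonal complement of the specified ones.

(i) Fix $0<\delta_1<\delta$ and $0<\phi<\delta_1^2$ with $\phi>\delta^2-\eta$. Let $B$ be a set of $\lfloor\phi p_0\rfloor$ indices outside $s_0$. Take the columns to be orthonormal within $s_0$ and within $B$, with inner products $\delta_1/\sqrt{p_0|B|}$ between the two sets. The spectrum lies in $[1-\delta_1,1+\delta_1]$, so the sparse Riesz condition holds. Let $\beta_i=\sqrt\lambda$ on $s_0$.

Suppose that a model $s$ contains a fraction $a$ of $s_0$ and a fraction $t$ of $B$. By symmetry, $H(s)\mu$ lies in the span of the two corresponding column sums, and

$$\frac{\Delta(s)}{\lambda p_0}=\frac{(1-a)(1-\delta_1^2t)}{1-\delta_1^2at}\ge(1-a)(1-\delta_1^2t).$$

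Thus $\Delta(s)+\lambda v(s)$ exceeds its value at $s=B$ by at least

$$\lambda p_0\big[\delta_1^2at+(\delta_1^2-\phi)(1-t)-o(1)\big].$$

Since $\Delta(\hat s)\le\|\hat\mu-\mu\|^2$, Theorem 3.2(iii) forces $t\to1$ and $a\to0$ in probability for $s=\hat s$. This proves (i).

(ii) Take mutually orthogonal planes indexed by $i\in s_0$. In the $i$-th plane take unit columns $x_i$ and $x_i'$ with $\langle x_i,x_i'\rangle=1-\zeta$, where $\zeta>0$ is a small constant. Add the column

$$x_*=e_*+p_0^{-1/2}\sum_{i\in s_0}x_i,$$

where $e_*$ is a unit vector orthogonal to the planes. The sparse Riesz condition holds with $K$ depending only on $\zeta$. Let $\beta_i=6\sqrt\lambda$. With probability tending to one, all $|\langle\epsilon,x_i\rangle|$ and $|\langle\epsilon,x_i'\rangle|$ are at most $\sqrt\lambda$.

Suppose that $\hat v\le p_0$. By (3.4), the coefficient of $x_*$ satisfies $|\hat\beta_*|\le\|h\|\le3\sqrt{\lambda p_0}$. If neither $x_i$ nor $x_i'$ were selected, we would have $\langle y-\hat\mu,x_i\rangle\ge2\sqrt\lambda$, contrary to Lemma 3.1(c). So $\hat s$ consists of exactly one column from each plane. It contains $x_i'$ precisely when $Z_i=\langle y,x_i'-x_i\rangle>0$.

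The $Z_i$ are independent normal variables, and $P(Z_i>0)=\vartheta$, where $\vartheta$ is the standard normal tail at $\sqrt{18\zeta\lambda}$. Since $\lambda=O(\ln p_0)$, we can fix $\zeta$ so that $\vartheta\ge p_0^{-1/4}$. The number of positive $Z_i$ is then $(1+o_p(1))p_0\vartheta$. Their sum is $o_p(p_0\vartheta)$, because $E(Z_i\mid Z_i>0)\to0$.

The inner product $\langle y-\hat\mu,x_i\rangle$ is zero if $Z_i<0$. If $Z_i>0$, it equals $\zeta\langle y,x_i'\rangle-Z_i\ge5\zeta\sqrt\lambda-Z_i$. Therefore, outside an event of vanishing probability, $\langle y-\hat\mu,x_*\rangle\ge p_0^{1/4}$. Adding $x_*$ then lowers $RSS$ by at least $\sqrt{p_0}/2>2\lambda$, which again contradicts Lemma 3.1(c). ■

## 4. DISCUSSION

Without the identifiability condition, protection against overestimation has to come from the design. On arbitrary designs, one missed regressor can be replaced by about $\rho$ false ones. Under the assumptions of Theorem 3.2 this ratio falls to $\delta^2<1$. If also $\ln p_0=o(\ln p)$, the selected size is a lower bound for the true one with probability tending to one, however weak the effects are. Designs with independent Gaussian rows and a covariance matrix of bounded condition number satisfy the sparse Riesz condition with rank of order $n/\ln p$ (see [16]). This is far above $r^*$, so the theorem applies to them.

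When $\ln p/\ln n\to\infty$, the critical rank for mBIC2 is

$$r^*\sim16(\sqrt K-1)^2\,p_0\Big(\frac{\ln p}{\ln n}\Big)^2.$$

For mBIC, $\ln n$ is replaced by $\ln(np_0^2)$. This rank is much larger than the size of the selected model, which is at most about $\rho p_0$. Good conditioning of all models of the selected size is therefore not enough. Many candidates that are each very weakly correlated with the signal can still inflate both the model and its prediction error.

Several cases remain open. We have not determined the worst factor when $p$ is polynomial in $n$ and $r/p_0$ stays bounded. When $\ln p$ is a power of $n$, the terms of order $\ln\ln p$ that we neglected are comparable with $\gamma$, and the constants may change. The design in Theorem 3.3 has columns of two different lengths, so the constant in $r^*$ may be smaller for normalized columns. Finally, our results concern exact minimizers of the criteria, and it would be useful to extend them to the stepwise searches used in practice.

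## REFERENCES

[1] L. Birgé and P. Massart, *Minimal penalties for Gaussian model selection*, Probab. Theory Related Fields 138 (2007), pp. 33–73.

[2] M. Bogdan and F. Frommlet, *Identifying important predictors in large data bases – multiple testing and model selection* (2020), arXiv:2011.12154.

[3] M. Bogdan, J. K. Ghosh and R. W. Doerge, *Modifying the Schwarz Bayesian information criterion to locate multiple interacting quantitative trait loci*, Genetics 167 (2004), pp. 989–999.

[4] E. Candès and T. Tao, *The Dantzig selector: statistical estimation when p is much larger than n*, Ann. Statist. 35 (2007), pp. 2313–2351.

[5] J. Chen and Z. Chen, *Extended Bayesian information criteria for model selection with large model spaces*, Biometrika 95 (2008), pp. 759–771.

[6] K. R. Davidson and S. J. Szarek, *Local operator theory, random matrices and Banach spaces*, in: Handbook of the Geometry of Banach Spaces, Vol. I, North-Holland, Amsterdam 2001, pp. 317–366.

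[7] D. P. Foster and E. I. George, *The risk inflation criterion for multiple regression*, Ann. Statist. 22 (1994), pp. 1947–1975.

[8] F. Frommlet, A. Chakrabarti, M. Murawska and M. Bogdan, *Asymptotic Bayes optimality under sparsity for generally distributed effect sizes under the alternative*, arXiv:1005.4753.

[9] M. Gao and B. Aragam, *Optimality and computational barriers in variable selection under dependence* (2025), arXiv:2510.03990.

[10] Y. Guo, Z. Zhu and J. Fan, *Best subset selection is robust against design dependence* (2020), arXiv:2007.01478.

[11] R. A. Horn and C. R. Johnson, *Matrix Analysis*, second edition, Cambridge University Press, Cambridge 2013.

[12] D. J. Kleitman and K. J. Winston, *On the number of graphs without 4-cycles*, Discrete Math. 41 (1982), pp. 167–172.

[13] S. Luo and Z. Chen, *Extended BIC for linear regression models with diverging number of relevant features and high or ultra-high feature spaces* (2011), arXiv:1107.2502.

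[14] P. Szulc, *Weak consistency of modified versions of Bayesian Information Criterion in a sparse linear regression*, Probab. Math. Statist. 32 (2012), pp. 47–55.

[15] P. Szulc, *Consistency of modified versions of Bayesian Information Criterion in sparse linear regression with subgaussian errors*, arXiv:1411.4138.

[16] C.-H. Zhang and J. Huang, *The sparsity and bias of the Lasso selection in high-dimensional linear regression*, Ann. Statist. 36 (2008), pp. 1567–1594.

[17] C.-H. Zhang and T. Zhang, *A general theory of concave regularization for high-dimensional sparse estimation problems*, Statist. Sci. 27 (2012), pp. 576–593.
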